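\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}{Question}

\newcommand{\Prop}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\pv}{{\ominus}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\lgc}[1]{\mathsf{#1}}
\newcommand{\Poly}[1]{\mathsf{PL}(#1)}
\newcommand{\dyn}[1]{\mathsf{hD}\mbox{-}#1}

\title{Dynamic Polyhedral Logic via Shift Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia axiomatized the
logics of interior, path reachability, `next' and `previous' for topological,
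finite and Alexandroff spaces with a homeomorphism, and for polyhedra with a
PL-homeomorphism. They also showed that rotations suffice for polyhedral
completeness. We give a short algebraic proof of their theorem. Like the
original, it starts from the known soundness and completeness of the underlying
spatial logics, but it needs no translation of formulas and no normal form.
Instead, we embed the Lindenbaum algebra into an algebra of two-sided
sequences, on which time acts as the shift. Periodic sequences then supply the
countermodels for all four classes, including the rotations.
\end{abstract}

\section{Introduction}

Modal logic has served as a language for space since McKinsey and
Tarski~\cite{MT} studied $\Box$ as the interior operator on the subsets of a
topological space. Artemov, Davoren and Nerode~\cite{ADN} brought time into
this picture by interpreting a `next' operator through a continuous self-map,
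and Kremer and Mints~\cite{KM} treated the case of a homeomorphism.

Polyhedral semantics~\cite{BMMP} makes the spatial language sensitive to
geometry by admitting only piecewise-linear regions. In work on model
checking~\cite{BCGGLM} it is combined with a modality $\gamma(\varphi,\psi)$,
which asserts that some path leads through $\varphi$ to $\psi$. The logics of
$\Box$ and $\gamma$ are known for polyhedra and for finite and Alexandroff
spaces~\cite{PLR}, as well as for arbitrary spaces~\cite{GF}. Answering a
question of Kopnev~\cite{Kopnev}, Bezhanishvili, Bussi, Ciancia,
Fern\'andez-Duque and Gabelaia~\cite{DPL} extended each of these logics to
invertible dynamical systems and proved soundness and completeness.

Their proof translates each formula into one whose temporal operators stand
directly before variables, and justifies the translation by inductions on
derivations and on formulas. A spatial model of the translation is then copied
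along a finite cycle. A further induction, which tracks temporal depth to avoid
going around the cycle, shows that the original formula is satisfied. This step
is carried out once for topological spaces and once for polyhedra, where the
copies must also be placed disjointly around an axis. The method of moving
`next' to the variables goes back at least to~\cite{KM}. Fern\'andez-Duque and
Montacute~\cite[Section~8]{FM} had combined it with finite sums of copies to
obtain a general completeness theorem for invertible systems with the Cantor
derivative.

Our aim is to prove the theorem of~\cite{DPL} without rewriting formulas. For
an algebra $B$, let $B^\Z$ be the algebra of two-sided sequences in $B$, with
`next' acting as the shift. The proof rests on two observations.
\begin{enumerate}
\item In the Lindenbaum algebra of the dynamic logic, `next' is an
automorphism, so sending each element to its orbit turns it into the shift.
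Since $B\mapsto B^\Z$ respects subalgebras, quotients and products, spatial
completeness gives dynamic completeness for the algebras $\A^\Z$, where $\A$ is
the algebra of regions of a space $X$.
\item A formula that fails in $\A^\Z$ fails on periodic sequences. Sequences of
period $n$ are just regions of $X\times C_n$, where $C_n$ is the group of $n$th
roots of unity, and the shift comes from rotating $C_n$.
\end{enumerate}
The first observation takes the place of the translation and its correctness
proof. The second takes the place of both model constructions and of the
placement of polyhedra.

The tools are classical. The passage through subalgebras, quotients and
products is that of Birkhoff's variety theorem~\cite{Birkhoff}. Representing an
automorphism by a shift is a familiar device, used for instance for
semilattices by Je\v zek~\cite{Jezek}, and approximation by periodic sequences
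is basic to symbolic dynamics~\cite{LM}. From~\cite{FM,DPL} we keep the idea of
cyclically permuted copies of a space, and from~\cite{DPL} a short calculation,
which we reprove in Lemma~\ref{lem:aut}. What we contribute is the way these
are combined. Apart from elementary algebra, we assume only what~\cite{DPL}
also takes from the literature: basic facts about polyhedra, and the purely
spatial Theorem~\ref{thm:spatial}.

Sections~\ref{sec:lang} and~\ref{sec:poly} fix the semantics.
Section~\ref{sec:ax} presents the axioms and proves soundness. The whole
completeness argument is in Section~\ref{sec:comp}, and Section~\ref{sec:concl}
comments on its scope.

\section{Language and Algebraic Semantics}\label{sec:lang}

The language $\mathcal L$ is built from a countably infinite set $\Prop$ of
variables using $\lnot$, $\land$, $\Box$, the binary modality $\gamma$, and the
temporal modalities $\nx$ (`next') and $\pv$ (`previous'). Other Boolean
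connectives are abbreviations, and $\Diamond=\lnot\Box\lnot$. A formula is
\emph{spatial} if it contains neither $\nx$ nor $\pv$.

\begin{defi}
A \emph{spatial algebra} is a Boolean algebra with a unary operation $\Box$ and
a binary operation $\gamma$. An \emph{$\mathcal L$-algebra} has two further
unary operations $\nx$ and $\pv$. No laws are imposed on these four operations.
A formula is \emph{valid} in an algebra of the appropriate type if it takes the
value $\top$ under every assignment to the variables.
\end{defi}

Like any identity, validity of a formula is inherited by subalgebras,
homomorphic images and direct products.

For subsets $A,B$ of a topological space $X$, let $\Box A$ be the interior of
$A$, and put
\[
\gamma(A,B)=\{\pi(0)\mid \pi\colon[0,1]\to X\text{ is continuous},\
\pi[(0,1)]\subseteq A,\ \pi(1)\in B\}.
\]
This makes $2^X$ a spatial algebra.

\begin{defi}
A \emph{reachability space} is a pair $(X,\A)$, where $\A$ is a subalgebra of
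the spatial algebra $2^X$. An \emph{h-dynamic reachability space} $(X,\A,f)$
has in addition a homeomorphism $f\colon X\to X$ such that $\A$ is closed under
\[
\nx A=f^{-1}[A]\qquad\text{and}\qquad \pv A=f[A].
\]
A valuation $\Prop\to\A$ determines a \emph{truth set} $\val\varphi\in\A$ for
each formula $\varphi$ of the relevant language. Validity in either kind of
space means validity in $\A$.
\end{defi}

\section{Polyhedra and Their Algebras}\label{sec:poly}

A \emph{polyhedron} $P\subseteq\mathbb R^m$ is the union of a finite simplicial
complex, called a \emph{triangulation} of $P$. The relative interiors of the
simplices are its \emph{open cells}. A continuous map between polyhedra is
\emph{PL} if its graph is a polyhedron. In particular, restrictions of linear
maps are PL.

\begin{defi}
A subset of $P$ is \emph{polyhedral} if it is a union of open cells of some
triangulation of $P$. We write $\Poly P$ for the family of these sets.
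\end{defi}

Any finitely many polyhedral sets are unions of open cells of one
triangulation, and $\Poly P$ is closed under images and preimages by
PL-homeomorphisms of $P$~\cite{RS}. The unions of open cells of a fixed
triangulation are closed under the Boolean operations, $\Box$ and
$\gamma$~\cite[Lemma~3.10]{PLR}. Thus $(P,\Poly P,f)$ is an h-dynamic
reachability space for each PL-homeomorphism $f\colon P\to P$.

\section{The Axiomatic Systems}\label{sec:ax}

We list the spatial axioms for reference; the axioms for $\gamma$ enter our
proofs only through Theorem~\ref{thm:spatial}. All axioms and rules are
schemes. Each system contains the classical tautologies, modus ponens, the
$\lgc{S4}$ axioms and necessitation for $\Box$, and the rule
\[
\text{(R1)}\quad
\frac{\varphi\to\varphi'\qquad\psi\to\psi'}
     {\gamma(\varphi,\psi)\to\gamma(\varphi',\psi')}.
\]
The system $\lgc{ALR}$ adds the axioms
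\[
\psi\lor(\varphi\land\gamma(\varphi,\psi))\to
\Box(\varphi\to\gamma(\varphi,\psi)),
\qquad
\Diamond(\varphi\land\gamma(\varphi,\psi))\to\gamma(\varphi,\psi)
\]
and the rule
\[
\text{(R2)}\quad
\frac{\psi\to\Box(\varphi\to\psi)\qquad
      \varphi\land\Diamond(\varphi\land\psi)\to\psi}
     {\gamma(\varphi,\psi)\to\Diamond(\varphi\land\psi)}.
\]
The system $\lgc{PLR}$ is $\lgc{ALR}$ together with
$\Box(\Box(\varphi\to\Box\varphi)\to\varphi)\to\Box\varphi$. Finally,
$\lgc{TLR}$ adds to the common part the following axioms, in which
$\hat\gamma(\varphi,\psi)$ stands for
$\varphi\land\gamma(\varphi,\varphi\land\psi)$:
\[
\begin{array}{ll}
\text{A0.}&\gamma(\varphi,\psi_1\lor\psi_2)\to
  \gamma(\varphi,\psi_1)\lor\gamma(\varphi,\psi_2)\\
\text{A1.}&\gamma(\varphi,\varphi\land\gamma(\varphi,\psi))\to
  \gamma(\varphi,\psi)\\
\text{A2.}&\varphi\to\gamma(\varphi,\varphi)\\
\text{A3.}&\lnot\gamma(\bot,\top)\\
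\text{A4.}&\gamma(\varphi,\lnot\gamma(\varphi,\psi))\to\lnot\psi\\
\text{A5.}&\gamma(\varphi,\psi)\to
  \gamma(\varphi\land\gamma(\varphi,\psi),\psi)\\
\text{A6.}&\Box\psi\land\gamma(\varphi,\chi)\to
  \gamma(\varphi\land\Box\psi,(\varphi\land\lnot\Box\psi)\lor\chi)\\
\text{A7.}&\hat\gamma\bigl(\chi\land(\Box\varphi_1\lor\Box\varphi_2)\land
  (\hat\gamma(\chi\land\Box\varphi_1,\psi)\lor
   \hat\gamma(\chi\land\Box\varphi_2,\psi)\to\psi),\psi\bigr)\to\psi\\
\text{A8.}&\gamma(\varphi\land\Box\lnot\varphi,\top)\to\varphi.
\end{array}
\]

\begin{remark}
In recalling these systems, \cite{DPL} misprints R2, A0, A1 and A7, which we
have restored from~\cite{PLR,GF}. For example, R2 is printed there with $\Box$
in its conclusion, which would yield the invalid formula
$\gamma(p,p)\to\Box p$. As in~\cite{DPL}, the name $\lgc{TLR}$ refers to the
logic for interior semantics \cite[Section~7]{GF}, rather than to its
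counterpart for the Cantor derivative.
\end{remark}

Let $\mathfrak T$ consist of all spaces $(X,2^X)$, let $\mathfrak F$ and
$\mathfrak A$ consist of the finite and the Alexandroff reachability spaces,
and let $\mathfrak P$ consist of all spaces $(P,\Poly P)$ with $P$ a
polyhedron.

\begin{thm}[\cite{GF,PLR}]\label{thm:spatial}
Let $(\Lambda,\mathfrak C)$ be one of
\[
(\lgc{TLR},\mathfrak T),\qquad(\lgc{ALR},\mathfrak F),\qquad
(\lgc{ALR},\mathfrak A),\qquad(\lgc{PLR},\mathfrak P).
\]
A spatial formula is provable in $\Lambda$ if and only if it is valid in every
member of $\mathfrak C$.
\end{thm}

From now on $(\Lambda,\mathfrak C)$ is any of these four pairs. The class
$\mathfrak{hDC}$ consists of the h-dynamic reachability spaces $(X,\A,f)$ with
$(X,\A)\in\mathfrak C$, where $f$ is required to be PL if
$\mathfrak C=\mathfrak P$.

\begin{defi}[{\cite[Definition~4.4]{DPL}}]
The system $\dyn\Lambda$ has the axioms and rules of $\Lambda$, taken over
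$\mathcal L$, and for each $\triangle\in\{\nx,\pv\}$ the following:
\[
\begin{array}{ll@{\qquad}ll}
\text{D1.}&\lnot\triangle\varphi\leftrightarrow\triangle\lnot\varphi&
\text{D2.}&\triangle(\varphi\land\psi)\leftrightarrow
  \triangle\varphi\land\triangle\psi\\
\text{D3.}&\gamma(\triangle\varphi,\triangle\psi)\to
  \triangle\gamma(\varphi,\psi)&
\text{D4.}&\Box\triangle\varphi\to\triangle\Box\varphi\\
\text{D5.}&\nx\pv\varphi\leftrightarrow\varphi,\quad
  \pv\nx\varphi\leftrightarrow\varphi&
\text{DN.}&\text{from $\varphi$ infer $\triangle\varphi$.}
\end{array}
\]
\end{defi}

\begin{thm}\label{thm:sound}
$\dyn\Lambda$ is sound for $\mathfrak{hDC}$.
\end{thm}

\begin{proof}
Fix a space $(X,\A,f)\in\mathfrak{hDC}$ and a valuation. All truth sets lie in
$\A$, so the instances of the spatial axioms are true everywhere by
Theorem~\ref{thm:spatial}. Both $f$ and $f^{-1}$ preserve open sets and paths,
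so $\nx$ and $\pv$ are mutually inverse automorphisms of the spatial algebra
$\A$. This gives D1--D5.

Every rule other than R2 plainly preserves truth at all points. Suppose that
the premises of R2 hold everywhere and that a path $\pi$ witnesses
$\gamma(\varphi,\psi)$. The set $\{t\in(0,1)\mid\pi(t)\in\val\psi\}$ is open by
the first premise, and non-empty by that premise at $\pi(1)$. It is closed in
$(0,1)$ by the second premise. Hence it is all of $(0,1)$, and $\pi(0)$
satisfies $\Diamond(\varphi\land\psi)$.
\end{proof}

\section{Completeness via Shift Algebras}\label{sec:comp}

We prove completeness first for algebras of sequences and then for spaces. Let
$L$ be the Lindenbaum algebra of $\dyn\Lambda$, consisting of the classes
$[\varphi]$ of formulas modulo provable equivalence. Write $L_0$ for $L$
without its temporal operations.

\begin{lemm}\label{lem:aut}
$L$ is a well-defined $\mathcal L$-algebra, and $\nx$ is an automorphism of
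$L_0$ with inverse $\pv$.
\end{lemm}

\begin{proof}
Each modality preserves provable implications: $\Box$ by $\lgc{S4}$, $\gamma$
by R1, and $\nx,\pv$ by DN, D1 and D2. So provable equivalence is a congruence.
By D1, D2 and D5, the maps $\nx$ and $\pv$ are mutually inverse Boolean
automorphisms. As in \cite[Lemma~4.6]{DPL}, the two forms of D3 give
\[
\gamma(\nx a,\nx b)\le\nx\gamma(a,b)=\nx\gamma(\pv\nx a,\pv\nx b)
\le\nx\pv\gamma(\nx a,\nx b)=\gamma(\nx a,\nx b),
\]
so $\nx$ commutes with $\gamma$. The same calculation with D4 shows that it
commutes with $\Box$.
\end{proof}

\begin{defi}
The \emph{shift algebra} of a spatial algebra $B$ is the $\mathcal L$-algebra
$B^\Z$ of all sequences $b=(b_k)_{k\in\Z}$ in $B$. The Boolean operations,
$\Box$ and $\gamma$ act coordinatewise, and
\[
(\nx b)_k=b_{k+1},\qquad(\pv b)_k=b_{k-1}.
\]
\end{defi}

A homomorphism $B\to B'$ of spatial algebras, applied in each coordinate,
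commutes with the shifts. It therefore gives a homomorphism $B^\Z\to(B')^\Z$ of
$\mathcal L$-algebras, which is injective or surjective whenever the original
map is. Also, $(\prod_iB_i)^\Z\cong\prod_iB_i^\Z$ by exchanging the two
indices.

\begin{lemm}\label{lem:shift}
If $\varphi\in\mathcal L$ is valid in $\A^\Z$ for every
$(X,\A)\in\mathfrak C$, then $\dyn\Lambda\vdash\varphi$.
\end{lemm}

\begin{proof}
Let $F$ be the Lindenbaum algebra of the spatial logic $\Lambda$. We exhibit
spaces $(X_i,\A_i)\in\mathfrak C$ and homomorphisms of $\mathcal L$-algebras
\[
L\ \hookrightarrow\ L_0^\Z\ \twoheadleftarrow\ F^\Z\
\hookrightarrow\ \prod_i\A_i^\Z.\tag{$*$}
\]

The left map sends $a$ to its orbit $(\nx^ka)_{k\in\Z}$. It preserves the
operations of $L_0$ by Lemma~\ref{lem:aut}. Replacing $a$ by $\nx a$ or $\pv a$
shifts the orbit, so it preserves the temporal operations as well. It is
injective because coordinate $0$ is $a$.

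For the middle map, choose a surjection $s\colon\Prop\to\mathcal L$, which
exists since $\mathcal L$ is countable. Substituting $s(p)$ for each variable
$p$ turns derivations in $\Lambda$ into derivations in $\dyn\Lambda$. It thus
induces a surjective homomorphism $F\to L_0$, which we apply coordinatewise.

For the right map, use Theorem~\ref{thm:spatial} to choose, for each spatial
formula $\psi_i$ not provable in $\Lambda$, a space
$(X_i,\A_i)\in\mathfrak C$ and a valuation refuting it. Taking truth sets gives
a homomorphism $F\to\prod_i\A_i$. It is well defined by the soundness of
$\Lambda$, and injective because it sends only $\top$ to $\top$. Again we apply
it coordinatewise.

By hypothesis, $\varphi$ is valid in the product on the right of $(*)$.
Validity passes to subalgebras and homomorphic images, so $\varphi$ is valid in
$L$. The assignment $p\mapsto[p]$ now gives $[\varphi]=\top$, that is,
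$\dyn\Lambda\vdash\varphi$.
\end{proof}

To return from sequences to spaces, let $(X,\A)$ be a reachability space and let
$n\ge1$. Put $\zeta=e^{2\pi i/n}$, and let
$C_n=\{\zeta^k\mid k\in\Z\}$, a discrete subspace of $\mathbb C$. The
\emph{slices} of a set $S\subseteq X\times C_n$ are the sets
$S_k=\{x\mid(x,\zeta^k)\in S\}$ for $k\in\Z$. Define
\[
\A^{(n)}=\{S\subseteq X\times C_n\mid S_k\in\A\text{ for all }k\},
\qquad f_n(x,z)=(x,\zeta z).
\]

\begin{lemm}\label{lem:periodic}
Each $X^{(n)}=(X\times C_n,\A^{(n)},f_n)$ is an h-dynamic reachability space.
If $\varphi\in\mathcal L$ is valid in $X^{(n)}$ for all $n\ge1$, then it is
valid in $\A^\Z$.
\end{lemm}

\begin{proof}
The copies $X\times\{z\}$ are open, and every path stays in one of them. Hence
$\Box$ and $\gamma$, like the Boolean operations, are computed slice by slice.
The map $f_n$ is a homeomorphism, with $(f_n^{-1}[S])_k=S_{k+1}$ and
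$(f_n[S])_k=S_{k-1}$. So $\A^{(n)}$ is closed under all the operations, and
$S\mapsto(S_k)_{k\in\Z}$ is an isomorphism from $\A^{(n)}$ onto the subalgebra
of $n$-periodic sequences in $\A^\Z$.

Now suppose that, under some assignment in $\A^\Z$, coordinate $j$ of the value
of $\varphi$ is not $\top$. For each operation of $\A^\Z$, a coordinate of the
result depends on just one coordinate of each argument. As $\varphi$ is finite,
coordinate $j$ of its value depends only on the coordinates of the assigned
sequences in some interval $[-r,r]$. Replace each assigned sequence by the
$(2r+1)$-periodic one that agrees with it on $[-r,r]$. Coordinate $j$ of the
value is unchanged, so $\varphi$ is not valid in $X^{(2r+1)}$.
\end{proof}

We can now prove the main theorem of~\cite{DPL}.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item $\dyn{\lgc{TLR}}$ is sound and complete for $\mathfrak{hDT}$.
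\item $\dyn{\lgc{ALR}}$ is sound and complete for each of $\mathfrak{hDF}$ and
$\mathfrak{hDA}$.
\item $\dyn{\lgc{PLR}}$ is sound and complete for $\mathfrak{hDP}$, and also
for the class of those members of $\mathfrak{hDP}$ whose map is the restriction
of a rotation of the ambient Euclidean space.
\end{enumerate}
\end{thm}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}. By Lemmas~\ref{lem:periodic}
and~\ref{lem:shift}, a formula valid in all the spaces $X^{(n)}$, for
$(X,\A)\in\mathfrak C$ and $n\ge1$, is provable in $\dyn\Lambda$. It remains to
see that these spaces belong to the stated classes.

If $\A=2^X$, then $\A^{(n)}=2^{X\times C_n}$. If $X$ is finite or Alexandroff,
then so is $X\times C_n$. This proves the first two items.

If $P\subseteq\mathbb R^m$ is a polyhedron, then
$P\times C_n\subseteq\mathbb R^m\times\mathbb C=\mathbb R^{m+2}$ is a
polyhedron consisting of $n$ disjoint parallel copies of $P$. Simplices are
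connected, so its triangulations are exactly the unions of triangulations of
the copies, one for each copy. Hence $\Poly P^{(n)}=\Poly{P\times C_n}$.
Finally, $(x,z)\mapsto(x,\zeta z)$ is the rotation of $\mathbb R^{m+2}$ through
$2\pi/n$ about $\mathbb R^m\times\{0\}$. It is linear, so its restriction $f_n$
is PL.
\end{proof}

\section{Conclusions and Further Work}\label{sec:concl}

Dynamic completeness follows from spatial completeness by the diagram $(*)$ and
periodic approximation. Topology is needed in this deduction only to see that
$\Box$ and $\gamma$ act separately on disjoint open copies of a space. Our
rotations act on $\mathbb R^{m+2}$, whereas~\cite{DPL} uses $\mathbb R^{m+1}$
and remarks that $\mathbb R^m$ suffices for $m\ge2$. The theorem does not
restrict the ambient dimension, and the two extra coordinates make the copies
disjoint automatically.

The argument does not settle the question in~\cite{DPL} about non-invertible PL
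maps. For such maps `next' need not commute with $\Box$ or $\gamma$, so even
the forward orbit map need not be a homomorphism.

Disconnected countermodels cannot be avoided in Theorem~\ref{thm:main}. Indeed,
$\nx p\to\gamma(\top,p)$ is valid on every path-connected space, but fails on
two isolated points exchanged by the map. This suggests the following problem.

\begin{question}
How can one axiomatize the $\mathcal L$-logic of connected polyhedra with a
PL-homeomorphism?
\end{question}

\end{document}
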